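# Order Reduction of Finite-State Input-Output Systems in the Variation of Information Metric: A Linear Worst-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vidyasagar introduced the variation of information metric between probability distributions as a first step towards order reduction for input-output systems over finite alphabets. This paper studies the corresponding metric between systems with memory, in which the input and the output are re-encoded separately over long blocks. The main result is that, in the worst case, order reduction gains at most a constant factor. There are absolute constants $\epsilon,c>0$ such that, for all large $N$, some binary system with at most $N$ state transitions lies at distance at least $\epsilon$ from every finite-state system with at most $cN$ transitions, over any alphabets. In contrast, a single stationary ergodic signal is always at distance zero from an i.i.d. signal.

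The proof rests on a rigidity theorem for systems in which one signal has finite energy and drives the other through a strictly positive, nondegenerate channel with finite input memory. Between two such systems, every coupling of negligible cost is essentially a permutation of time instants combined with a relabeling of symbols. It also follows that two generic Markov plants, with observed state and strictly positive transition probabilities, are at distance zero if and only if they differ by a relabeling and possibly a reversal of time. Finally, we deduce from Austin's weak Pinsker theorem that every stationary ergodic system is a limit of finite-state systems.

# 1 Introduction

## 1.1 Motivation

A digitally controlled system subject to noise can be described by a stochastic process $\{(X_t,Y_t)\}$ whose two components, the input and the output, take values in finite sets. In [19], Vidyasagar proposed to compare such descriptions by a metric that makes sense even when the alphabets differ, and to use it to replace large models by small ones. He carried out the first step by defining the variation of information metric between two distributions and characterizing the best approximations on a smaller set. He left open the extension to Markov, hidden Markov and stationary ergodic processes. In particular, he raised the problem of approximating a process with many states by one with far fewer.

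We study this problem for the version of the metric that measures distance per unit time. The central question is the following: *Given a finite-state input-output system and a fixed tolerance, how much smaller can an approximating model be?*

## 1.2 A General Observation

For single stationary ergodic signals, the variation of information per unit time is just the difference between the entropy rates (see Section 2.3). Every such signal is thus at distance zero from an i.i.d. signal, and order reduction is trivial. The same happens if $(X_t,Y_t)$ is treated as one symbol, but the re-encoding then mixes inputs with outputs. We therefore require that inputs correspond to inputs and outputs to outputs.

The correspondence is otherwise arbitrary. It may be random, noncausal and nonstationary, and it may act on blocks of any length. Hence a lower bound in this metric remains valid under any further restriction on the couplings, such as causality. The case of a single signal shows that counting parameters cannot by itself give such a bound. One has to prove that different systems really are far apart, whatever re-encoding is used.

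## 1.3 Contributions of the Paper

Our main result, Theorem 4, states that some binary systems with $N$ transitions cannot be approximated, to within an absolute constant, by any finite-state system with $cN$ transitions. This is optimal up to the constants, since every system is a model of itself. The theorem also gives, for each $\delta>0$, binary systems with $s$ states whose binary approximations need more than $s^{1-\delta}$ states, at a tolerance depending only on $\delta$. These are worst-case statements, and the tolerances are not explicit.

The main tool is Theorem 2, which describes all couplings of negligible cost between "regular" systems, in the sense of Definition 4. It needs neither stationarity nor a bound on the number of states. It also yields Theorem 3, which determines exactly when two generic, strictly positive Markov plants are at distance zero. In the positive direction, Theorem 1 shows that finite-state systems are dense among stationary ergodic systems. This last fact is a short consequence of the deep theorem of Austin [2].

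The closest earlier work is that of Matveev and Portegies [15]. For i.i.d. pairs, our metric agrees within a factor of two with their asymptotic entropy distance. They compute it for single i.i.d. signals, treat Markov chains, and ask when two pairs are asymptotically equivalent. They distinguish pairs by information-optimization invariants, a theme continued in [16]. Marton [12, 13] studied exact, shift-commuting isomorphisms of memoryless pairs and found them to be far more rigid than those of single sources. Theorem 2 is in the same spirit, but it allows memory, entropy errors of order $o(n)$, and couplings that ignore the shift.

Several ideas in the proof come from elsewhere. Conditionally independent copies are used as in [20]. Conditioning on a weak Gaussian observation and comparing posterior covariances follows the approach of [5, 6]. The passage from a linear map to a permutation uses the argument of [7]; see [1] for a related result on orthogonal matrices.

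# 2 The Variation of Information Metric Between Systems

## 2.1 Concepts from Information Theory

We use the standard notation $H,I,D$ of [4], with natural logarithms unless stated otherwise. A conditional divergence such as $D(P_{V|U}\|Q_{V|U})$ is always averaged over the actual law of the conditioning variables. The binary entropy function is $h$, and the Hamming distance is $d_H$. The **variation of information** between two random variables is
$$v(U,V)=H(U|V)+H(V|U).$$
Replacing $U$ by $V$ in an argument of an entropy or a mutual information changes it by at most $2v(U,V)$.

Three inequalities are used repeatedly. If $V,V'\in\mathbb B^n$ and $\mathrm E\,d_H(V,V')\le\delta n$ with $\delta\le1/2$, then Fano's inequality gives
$$H(V|V')\le n[h(\delta)+\delta\log|\mathbb B|].\tag{1}$$
If $\nu$ is a product distribution on $\mathbb B^n$, then by Marton's inequality [14] every $\mu$ can be coupled with $\nu$ so that
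$$\mathrm E\,d_H\le\sqrt{nD(\mu\|\nu)}.\tag{2}$$
Finally, for all $\mu,\nu$ and $f$,
$$\mathrm E_\mu f\le D(\mu\|\nu)+\log\mathrm E_\nu e^f.\tag{3}$$

**Definition 1** *A distribution $\nu$ on $\mathbb A^n$ has **finite energy** with constant $\kappa$ if $\nu(x)\le\kappa\,\nu(\tilde x)$ whenever $d_H(x,\tilde x)=1$.*

**Lemma 1** *Suppose $\nu$ has finite energy with constant $\kappa$. Let $E_1,\dots,E_m$ be nonempty events, each depending on at most four coordinates, with each coordinate used by at most four events. Then for every $\mu$,*
$$\sum_j\mu(E_j)+D(\mu\|\nu)\ge cm,$$
*where $c>0$ depends only on $\kappa$ and $|\mathbb A|$.*

**Proof:** Choose greedily at least $m/16$ events that use disjoint coordinates. Under $\nu$, each has conditional probability at least $p=(\kappa|\mathbb A|)^{-4}$ given the earlier ones. So the number $Z$ of them that occur satisfies $\mathrm E_\nu e^{-Z}\le(1-p/2)^{m/16}$. Apply (3) with $f=-Z$. ∎

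## 2.2 Setting Up the Problem

A **system** is a process $S=\{(X_t,Y_t)\}_{t\ge1}$ with values in a finite set $\mathbb A\times\mathbb B$. It is **binary** if $|\mathbb A|=|\mathbb B|=2$.

**Definition 2** *For systems $S,S'$ over possibly different alphabets, define*
$$d_n(S,S')=\min\,[v(X_1^n,X_1'^n)+v(Y_1^n,Y_1'^n)],\qquad d(S,S')=\limsup_{n\to\infty}\frac{d_n(S,S')}n,\tag{4}$$
*where the minimum is over all couplings of $(X_1^n,Y_1^n)$ and $(X_1'^n,Y_1'^n)$.*

When $Y$ and $Y'$ are constant, $d_1$ is the metric of [19]. The gluing argument given there shows that $d_n$ and $d$ are pseudometrics.

**Definition 3** *Consider a finite strongly connected directed multigraph whose edges carry positive transition probabilities and labels in $\mathbb A\times\mathbb B$. The label sequence of the stationary random walk is a **finite-state system**. The vertices are its **states**, and the number of edges, or transitions, is its **size**.*

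Parallel edges with the same label can be merged. Thus a binary system with $s$ states has a representation of size at most $4s^2$.

## 2.3 Approximation by Finite-State Systems

Let $S^{[K]}$ be the concatenation of independent copies of the first $K$ symbols of $S$. Shifting it by a uniformly random phase gives a finite-state system at distance zero from $S^{[K]}$.

**Theorem 1** *(i) If $S$ is stationary and ergodic, then $d(S,S^{[K]})\to0$ as $K\to\infty$.*

*(ii) If $S$ is a finite-state system of size at most $N$, where $N\ge2$, then $d(S,S^{[N]})=O(\log N/N)$, with an absolute implied constant.*

Both parts follow from one lemma.

**Lemma 2** *Suppose $S$ is a component of a finite-valued stationary ergodic process $\Omega$, and $|\mathbb A|,|\mathbb B|\le\ell$. Let $\lambda,\omega$ be functions of $\Omega_1^K$ such that:*

*(a) For any finite family of disjoint windows of length $K$, the values of $\omega$ are conditionally independent given the values of $\lambda$, and each has the law of $\omega$ given its own $\lambda$.*

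*(b) Some function of $(\lambda,\omega)$ reproduces the first $K$ symbols of $S$ with at most $\delta K$ errors in expectation.*

*If $\delta_1:=2\delta+1/K\le1/2$, then*
$$d(S,S^{[K]})\le4\left[\frac{2H(\lambda)+1}K+h(\delta_1)+\delta_1\log\ell\right].\tag{5}$$

**Proof:** Lay down consecutive windows of length $K$ in $\{1,\dots,n\}$, separated by gaps of length $0$ or $1$ chosen by independent fair coins. An event that is invariant under both the $K$-fold and the $(K+1)$-fold shift is shift invariant. So by the random ergodic theorem [10], the frequencies of the values of $\lambda$ in these windows converge to the law of $\lambda$.

Independently, draw i.i.d. values of $\lambda$ for the blocks of $S^{[K]}$. Let $L$ record all the gaps and all the values of $\lambda$, so that $H(L)\le(n/K+1)(2H(\lambda)+1)$. There are about $n/(K+1/2)$ windows and $n/K$ blocks. Hence, with probability tending to one, the windows can be matched to distinct complete blocks with the same $\lambda$, by a rule depending only on $L$.

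Give each matched block the $\omega$ of its window, and draw $\omega$ for the other blocks from its law given $\lambda$. Then draw the symbols of each block from their law given $(\lambda,\omega)$. By (a), this produces $S^{[K]}$. By (b), after a permutation determined by $L$, the two sequences differ in at most $\delta_1n$ places in expectation when $n$ is large. Each of the four conditional entropies in (4) is therefore at most $H(L)$ plus the bound in (1). ∎

**Proof (of Theorem 1):** For (ii), let $\Omega$ be the edge process, $\omega$ the path in a window, and $\lambda$ its two end states. Apply (5) with $K=\ell=N$ and $\delta=0$.

For (i), fix $\delta>0$. The weak Pinsker theorem [2] states that every ergodic measure-preserving system is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\delta$. By Krieger's generator theorem [11], $S$ is therefore a stationary function of two independent finite-valued processes $B,Z$, where $B$ is i.i.d. and $Z$ is ergodic with entropy rate less than $\delta$. Take $\lambda=Z_1^K$ and $\omega=B_1^K$, so that (a) holds. For large $K$ we have $H(\lambda)\le\delta K$. Also (b) holds for large $K$, because a stationary function can be approximated by a function of a finite window. Now use (5) and let $\delta\to0$. ∎

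For single i.i.d. signals, $d$ is the absolute difference of the entropies [15]. Applying this to blocks and using part (i) proves the assertion made at the start of Section 1.2.

# 3 The Structure of Couplings of Negligible Cost

## 3.1 Problem Formulation and Statement of the Result

Fix $r\ge0$, and let $W(b|\mathbf a,a)$ be a strictly positive channel from $\mathbb A^r\times\mathbb A$ to $\mathbb B$, where $|\mathbb B|\ge2$. Call $W$ **nondegenerate** if, for every $\mathbf a\in\mathbb A^r$ and every nonzero integer vector $(m_b)$ with sum zero, the function
$$a\mapsto\prod_bW(b|\mathbf a,a)^{m_b}$$
is not constant. If $|\mathbb A|\ge2$, almost every channel is nondegenerate. So is every binary symmetric channel with crossover probability in $(0,1/2)$.

**Definition 4** *A **regular family** is a sequence of pairs $X=(X_{1-r},\dots,X_n)$, $Y=(Y_1,\dots,Y_n)$, indexed by an unbounded set of integers $n$, with the following properties. The law of $X$ has finite energy with constant $\kappa$. Given $X$, the $Y_i$ are independent with laws $\Theta_i=W(\cdot|X_{i-r}^i)$, where $W$ is strictly positive and nondegenerate. Neither $W$ nor $\kappa$ depends on $n$.*

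The laws for different $n$ need not be related in any other way. This freedom is essential in Section 5. We write $\Theta$ both for the sequence $(\Theta_i)$ and for the product distribution it defines.

A **rearrangement** $\sigma=(\pi,g_1,\dots,g_n)$ consists of a permutation $\pi$ of $\{1,\dots,n\}$ and bijections $g_i:\mathbb B\to\mathbb B'$. It acts on symbols and on distributions by
$$(\sigma y)_{\pi(i)}=g_i(y_i),\qquad(\sigma\theta)_{\pi(i)}=\theta_i\circ g_i^{-1}.$$

Following the idea of [8], we say that a family has **no common information** if $I(U;X,Y)=o(n)$ for every sequence of finite-valued random variables $U$ satisfying
$$I(U;X|Y)+I(U;Y|X)=o(n).\tag{6}$$

**Theorem 2** *Suppose two regular families $(X,Y)$ and $(X',Y')$ are coupled so that*
$$v(X,X')+v(Y,Y')=o(n).\tag{7}$$
*Then $|\mathbb B|=|\mathbb B'|$. Moreover, one can adjoin a finite-valued $U$ satisfying (6), and a rearrangement $\sigma$ that is a function of $U$, such that*
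$$\mathrm E\,d_H(Y',\sigma Y)+\mathrm E\,d_H(\Theta',\sigma\Theta)=o(n).\tag{8}$$
*If $(X,Y)$ has no common information, then $I(\sigma;X,Y,X',Y')=o(n)$.*

The proof uses four lemmas. The first shows that the coupling respects histograms of repeated outputs. The second deduces, by a central limit argument, that it respects Gaussian observations of the output. The third shows that it is therefore nearly linear, and the fourth that the linear map is nearly a rearrangement.

In the rest of this section we assume (7), and write $\mathbf X=(X,X')$ and $\mathbf Y=(Y,Y')$. We let $w>0$ be the smallest entry of $W$ and $W'$. Note that
$$D(P_{Y|\mathbf X}\|\Theta)=I(Y;X'|X)=o(n),\tag{9}$$
and that the same holds with the two families interchanged.

## 3.2 Histograms Are Preserved

Copies of $\mathbf Y$ that are conditionally independent given $\mathbf X$ will be called **replicas**. Given replicas $\mathbf Y^1,\dots,\mathbf Y^k$, let $T_i(b)$ be the number of $l$ with $Y^l_i=b$, and let $T=(T_1,\dots,T_n)$. Define $T'$ similarly.

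**Lemma 3** *For each fixed $k$, $H(T|T',X)+H(T'|T,X')=o(n)$.*

**Proof:** Let $V=(Y^1,\dots,Y^k)$, and define $V'$ similarly. Let $Q$ be the law that $(X,V)$ would have if the $Y^l$ were independent samples from $\Theta$ given $X$. By (9) and convexity, $D(P_{X,V}\|Q)=o(n)$. Under $Q$, the law of $V$ given $(T,X)$ does not depend on $X$. The chain rule therefore gives
$$D(P_{X|T}\|Q_{X|T})=o(n),\qquad I(X;V|T)=o(n).$$
In the same way $I(X';V'|T')=o(n)$. Since $v(X,X')$ and $v(V,V')$ are $o(n)$, it follows that $I(X;T'|T)$ and $I(X;T|T')$ are $o(n)$. Consequently both
$$D(P_{X|T,T'}\|P_{X|T'})\quad\text{and}\quad D(P_{X|T,T'}\|Q_{X|T})$$
are $o(n)$. Expand them by the chain rule over the coordinates of $X$, and apply the Pinsker and Cauchy-Schwarz inequalities. This yields
$$\sum_{i=1}^n\mathrm E\,\big\|P_{X_i|X_{<i},T'}-Q_{X_i|X_{<i},T}\big\|_1=o(n).\tag{10}$$

As a function of $a$, we have
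$$Q(X_i=a\,|\,x_{<i},t)\ \propto\ \rho_i(a)\prod_bW(b|x_{i-r}^{i-1},a)^{t_i(b)},\tag{11}$$
where, with $x_i=a$,
$$\rho_i(a)=\sum_{x_{>i}}P_X(x)\prod_{j>i}\prod_bW(b|x_{j-r}^j)^{t_j(b)}.$$
The function $\rho_i$ is determined by $(x_{<i},t_{>i})$, and the ratio of any two of its values is at most $\kappa w^{-kr}$. By nondegeneracy, distinct histograms $t_i$ give distinct distributions in (11). By compactness, these distributions are separated by a positive constant that does not depend on $n$, $i$ or the conditioning.

Now estimate $T_i$ from $(X_{<i},T_{>i},T')$ by choosing the histogram for which (11) is closest to $P_{X_i|X_{<i},T'}$. By (10), the error probabilities sum to $o(n)$. Fano's inequality gives
$$H(T|T',X)=\sum_iH(T_i|T_{>i},T',X)=o(n).$$
The other term is handled symmetrically. ∎

## 3.3 The Coupling Is Nearly Linear

For a strictly positive distribution $\theta$ on $\mathbb B$, define
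$$\varphi_\theta(b)=\mathbf e_b/\sqrt{\theta(b)}-\sqrt\theta\in\mathbb R^{\mathbb B},$$
where $\mathbf e_b$ is a unit coordinate vector. Under $\theta$, this vector has mean zero, and its covariance is the orthogonal projection onto the span of the $\varphi_\theta(b)$. Also,
$$\langle\varphi_\theta(b),\varphi_\theta(\tilde b)\rangle=\mathbf 1\{b=\tilde b\}/\theta(b)-1.$$
Let $\xi=(\varphi_{\Theta_i}(Y_i))_i$ and $\xi'=(\varphi_{\Theta'_i}(Y'_i))_i$, padded with zeros to a common dimension $n_1=O(n)$. With independent standard Gaussian vectors $G,G'$, put
$$Z_{s,s'}=(\sqrt s\,\xi+G,\ \sqrt{s'}\,\xi'+G'),\qquad\Phi(s,s')=I(\mathbf Y;Z_{s,s'}|\mathbf X).$$

**Lemma 4** *For each fixed $t>0$, $\ 2\Phi(t,t)-\Phi(2t,0)-\Phi(0,2t)=o(n)$.*

**Proof:** Fix $k$, and let $m=\lfloor tk\rfloor$. Besides $\mathbf Y$, take $2m$ groups of $k-1$ fresh replicas. Let $T^j,T'^j$ be the histograms formed from $\mathbf Y$ together with the $j$-th group. By Lemma 3,
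$$2H(T^{1:m},T'^{\,m+1:2m}|\mathbf X)-H(T^{1:2m}|\mathbf X)-H(T'^{\,1:2m}|\mathbf X)=o(n).\tag{12}$$

In each of the three terms, each fresh replica enters through only one of its two components. By (9) and (2), that component can be replaced by an exact sample from $\Theta$ or $\Theta'$, with $o(n)$ changes in expectation. We do this independently for the different replicas, given $\mathbf X$. By (1), each term changes by $o(n)$.

After this replacement, and given $\mathbf X$, the histograms are outputs of independent channels. Each channel maps a symbol $b$ to $\mathbf e_b$ plus a multinomial vector with parameters $(k-1,\theta)$, where $\theta$ is the relevant $\Theta_i$ or $\Theta_i'$. The entropies of the multinomial noises cancel in (12). Hence (12) also holds with each entropy replaced by the conditional mutual information between those histograms and $\mathbf Y$.

Next we show that, as $k\to\infty$ with $m'/k\to s$, a set of $m'$ uses of this channel behaves like the Gaussian channel $b\mapsto\sqrt s\varphi(b)+G$, where $\varphi=\varphi_\theta$. Suppose the true input is $b_0$. Given output histograms $\tau^1,\dots,\tau^{m'}$, the likelihood of $b$ is proportional to $\prod_j(1+u_b^j)$, where
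$$u_b^j=\frac{\tau^j(b)}{k\theta(b)}-1=\frac1k\Big\langle\varphi(b),\ \varphi(b_0)+\sum_{l=1}^{k-1}\varphi(B^{j,l})\Big\rangle$$
and the $B^{j,l}$ are i.i.d. with law $\theta$. In probability, $\max_j|u^j_b|\to0$ and $\sum_j(u_b^j)^2\to s|\varphi(b)|^2$. By the central limit theorem, the log-likelihoods therefore converge jointly in law to
$$s\langle\varphi(b),\varphi(b_0)\rangle+\sqrt s\langle\varphi(b),G\rangle-\tfrac s2|\varphi(b)|^2,\qquad b\in\mathbb B.$$
These are the log-likelihoods of the Gaussian channel. The posterior entropy is a bounded continuous function of the prior and the log-likelihoods. So the mutual informations of the two channels differ by at most some $\epsilon_k\to0$, uniformly over all priors, over the finitely many $\theta$, and over $m'\in\{m,2m\}$.

Finally, replace the histogram channels by Gaussian channels one coordinate at a time. By the chain rule, each replacement changes the mutual information by at most $\epsilon_k$; the relevant prior is the law of that coordinate given $\mathbf X$ and all the other observations. The quantity in the lemma is thus at most $8n\epsilon_k+o(n)$ in absolute value, and $k$ is arbitrary. ∎

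**Lemma 5** *One can adjoin a random vector $Z$ with $I(\mathbf Y;Z|\mathbf X)=o(n)$ such that*
$$\mathrm E\,|\xi'-O\xi-\zeta|^2=o(n),$$
*where the matrix $O$ and the vector $\zeta$ are functions of $(\mathbf X,Z)$, and $O$ has operator norm at most one.*

**Proof:** We use the following identities from [9, 17]. Suppose the coordinates of a bounded random vector are observed in independent standard Gaussian noise, with signal-to-noise ratios $s_a$. If $\Gamma$ is the posterior covariance matrix, then the mutual information satisfies
$$\frac{\partial I}{\partial s_a}=\frac12\mathrm E\,\Gamma_{aa},\qquad\frac{\partial^2I}{\partial s_a\partial s_b}=-\frac12\mathrm E\,\Gamma_{ab}^2.\tag{13}$$

Fix $t>0$. For $|u|<t$, let $\Gamma$ be the covariance of $(\xi,\xi')$ given $(\mathbf X,Z_{t+u,t-u})$. Let $A$ and $A'$ consist of the first and last $n_1$ rows of $\Gamma^{1/2}$. In terms of the Frobenius norm, put
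$$q(u)=\|AA^T\|^2+\|A'A'^T\|^2-2\|AA'^T\|^2=\|A^TA-A'^TA'\|^2.$$
By (13), the second derivative of $\Phi(t+u,t-u)$ is $-\frac12\mathrm E\,q(u)$. Therefore
$$2\Phi(t,t)-\Phi(2t,0)-\Phi(0,2t)=\frac12\int_{-t}^t(t-|u|)\,\mathrm E\,q(u)\,du.$$
By Lemma 4, we can choose $u$, depending on $n$, with $\mathrm E\,q(u)=o(n)$. Set $Z=Z_{t+u,t-u}$. The first identity in (13) gives $I(\mathbf Y;Z|\mathbf X)\le Ctn$, with $C$ independent of $t$.

Write the polar decompositions $A=V|A|$ and $A'=V'|A'|$, where $|A|=(A^TA)^{1/2}$ and $V,V'$ are partial isometries. Let $O=V'V^T$, so that $A'-OA=V'(|A'|-|A|)$. Let $\zeta$ be the conditional mean of $\xi'-O\xi$. The Powers-Størmer inequality [18] bounds $\||A'|-|A|\|^2$ by the trace norm of $A'^TA'-A^TA$. Hence
$$\mathrm E\,|\xi'-O\xi-\zeta|^2=\mathrm E\,\|A'-OA\|^2\le\mathrm E\sqrt{2n_1q(u)}=o(n).$$
The lemma follows on letting $t$ tend to zero sufficiently slowly with $n$. ∎

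## 3.4 From a Linear Map to a Rearrangement

**Lemma 6** *We have $|\mathbb B|=|\mathbb B'|$, and there is a random rearrangement $\sigma$ that satisfies (8) and $I(\mathbf Y;\sigma|\mathbf X)=o(n)$.*

**Proof:** Take $Z$ from Lemma 5. Then
$$D(P_{Y|\mathbf X,Z}\|\Theta)=I(Y;X',Z|X)=o(n),$$
and the same holds for $Y'$. By (2), we can adjoin $\hat Y$ whose law given $(\mathbf X,Z)$ is exactly $\Theta$, with $\mathrm E\,d_H(Y,\hat Y)=o(n)$. Since $O$ is a contraction, the estimate of Lemma 5 remains true with $\hat Y$ in place of $Y$.

We now work conditionally on $(\mathbf X,Z)$. There is a sequence $\delta\to0$ such that, except for a set of indices $j$ of expected size $o(n)$, the following hold. The law of $Y_j'$ is within $\delta$ of $\Theta_j'$. Each indicator $\chi=\mathbf 1\{Y_j'=b'\}$ is within $\delta$ in $L^2$ of a function
$$f=f_0+\sum_if_i(\hat Y_i),$$
where $f_0$ is constant and each $f_i$ has mean zero. Call these indices $j$ good.

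Fix a good $j$ and a symbol $b'$, and let $v_i=\mathrm Ef_i^2$. The sum $\sum_iv_i$ is close to the variance of $\chi$, so it is bounded above and bounded away from zero. Since $|f_i|\le\sqrt{v_i/w}$, Hoeffding's inequality shows that $\|f\|_8$ is bounded. The identity $f^2-f=(f-\chi)(f+\chi-1)$ and Hölder's inequality then give $\|f^2-f\|_2=O(\delta^{1/3})$.

In the expansion of $f^2-f$, the terms $2f_if_l$ with $1\le i<l$ are orthogonal to one another and to all the other terms. Hence
$$\Big(\sum_iv_i\Big)\Big(\sum_iv_i-\max_iv_i\Big)\le\sum_{i\ne l}v_iv_l=O(\delta^{2/3}).$$
So $\chi$ is close to a function of a single $\hat Y_i$. After rounding, the event $\{Y_j'=b'\}$ agrees, up to probability $o(1)$, with a nonempty event determined by $\hat Y_i$.

Two different symbols $b'$ must lead to the same $i$. Otherwise two disjoint events would be approximated by independent events, each of probability at least $w$. Thus there are an index $i(j)$ and a map $\gamma_j:\mathbb B\to\mathbb B'$ such that $Y_j'=\gamma_j(\hat Y_{i(j)})$ with probability $1-o(1)$, uniformly over good $j$. The image of $\Theta_{i(j)}$ under $\gamma_j$ is within $o(1)$ of $\Theta_j'$. There are only finitely many possibilities for these two distributions, so they are equal for large $n$. In particular, $\gamma_j$ is onto.

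Let $\bar Y_j=\gamma_j(\hat Y_{i(j)})$ for good $j$, and let $\bar Y_j$ be constant otherwise. By (1) and (7),
$$H(\hat Y|\bar Y,\mathbf X,Z)\le H(\hat Y|Y)+H(Y|Y')+H(Y'|\bar Y)=o(n).$$
The $\hat Y_i$ are conditionally independent. So the left side is at least a positive constant times the expected number of $i$ for which the maps $\gamma_j$ with $i(j)=i$ fail to separate the points of $\mathbb B$.

In particular, all but $o(n)$ indices $i$, in expectation, are of the form $i(j)$. There are at most $n$ good indices $j$. Hence all but $o(n)$ indices $i$ arise from exactly one $j$, with $\gamma_j$ a bijection. This proves that $|\mathbb B|=|\mathbb B'|$. For these $i$, put $\pi(i)=j$ and $g_i=\gamma_j$, and complete the rearrangement by any fixed rule. It is a function of $(\mathbf X,Z)$ and satisfies (8). ∎

The rearrangement in Lemma 6 may depend on all of $X$. It remains to remove this dependence.

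**Proof (of Theorem 2):** Let $\Xi=(X,X',\sigma)$, with $\sigma$ from Lemma 6. Then $I(\mathbf Y;\Xi|X)=o(n)$. Form the Markov chain
$$\Xi^0,\ \mathbf Y^0,\ \Xi^1,\ \mathbf Y^1,\ \dots$$
in which each adjacent pair consisting of a $\Xi$ and a $\mathbf Y$ has the law of $(\Xi,\mathbf Y)$. Let $\Delta$ be the number of $i$ at which the pair $(\pi(i),g_i)$ differs between $\sigma^0$ and $\sigma^1$. We claim that $\mathrm E\Delta=o(n)$.

Consider the distribution
$$\nu(y|x^0,x^1)\ \propto\ P(y|x^0)P(y|x^1)/P(y),$$
which has finite energy with constant $w^{-3}$. It would be the law of $Y^0$ given $(X^0,X^1)$ if $X^0$ and $X^1$ were independent given $Y^0$. Since $\Xi^0$ and $\Xi^1$ are independent given $\mathbf Y^0$,
$$\begin{aligned}D(P_{Y^0|\Xi^0,\Xi^1}\|\nu)&\le I(\mathbf Y^0;\Xi^0,\Xi^1|X^0,X^1)+I(X^0;X^1|Y^0)\\&\le2I(\mathbf Y;\Xi|X)+H(Y'|Y)=o(n).\end{aligned}$$

Write $(\sigma^1)^{-1}\sigma^0=(\tilde\pi,\tilde g_1,\dots,\tilde g_n)$. Exactly $\Delta$ of the events $\{y_{\tilde\pi(i)}\ne\tilde g_i(y_i)\}$ are nonempty. The number of them that occur at $Y^0$ is $d_H(\sigma^0Y^0,\sigma^1Y^0)$. This has mean $o(n)$, because both sequences are close to $Y'^0$. Applying Lemma 1 conditionally on $(\Xi^0,\Xi^1)$ proves the claim.

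Now fix $K$ and put $U=\Xi^0$. We have
$$I(U;\mathbf Y^0)\ge I(U;\Xi^1)\ge I(U;\mathbf Y^1)\ge\dots\ge0,$$
and the first term is $O(n)$. So for some $l$ with $1\le l\le K$,
$$I(U;\Xi^l|\mathbf Y^l)=I(U;\Xi^l)-I(U;\mathbf Y^l)=O(n/K).$$
It follows that
$$I(U;X^l|Y^l)\le O(n/K)+H(Y'|Y),\qquad I(U;Y^l|X^l)\le I(\Xi;Y|X)=o(n).$$
By the claim, applied $l$ times, (8) holds for $(\mathbf X^l,\mathbf Y^l)$ with the rearrangement $\sigma^0$, which is a function of $U$. The pair $(\mathbf X^l,\mathbf Y^l)$ has the law of the given coupling. Letting $K$ tend to infinity sufficiently slowly gives (6) and (8).

Finally, by (7), $I(\sigma^0;\mathbf X^l,\mathbf Y^l)\le I(U;X^l,Y^l)+o(n)$. This proves the last assertion. ∎

# 4 Markov Plants at Distance Zero

## 4.1 A Test for the Absence of Common Information

For distributions $\mu,p$ of a pair $(X,Y)$, write
$$\Psi(\mu\|p)=D(\mu_{X|Y}\|p_{X|Y})+D(\mu_{Y|X}\|p_{Y|X}).$$
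The next lemma is a standard single-letter argument.

**Lemma 7** *Suppose $(X,Y)$ consists of $m$ independent pairs $(X_j,Y_j)$ with strictly positive laws $p_j$. Suppose also that, for all $j$ and $\mu$,*
$$D(\mu\|p_j)\le\alpha_1+\alpha_2\Psi(\mu\|p_j).\tag{14}$$
*Then $I(U;X,Y)\le\alpha_1m+\alpha_2[I(U;X|Y)+I(U;Y|X)]$ for every $U$.*

**Proof:** Let $U_j=(U,X_{<j},Y_{<j})$. By independence and the chain rule,
$$I(U;X,Y)=\sum_jI(U_j;X_j,Y_j),\qquad I(U;X|Y)\ge\sum_jI(U_j;X_j|Y_j),$$
and similarly for $I(U;Y|X)$. Apply (14) to the law of $(X_j,Y_j)$ given $U_j$, average, and sum over $j$. ∎

## 4.2 Classification of Generic Plants

A **Markov plant** is a stationary system, with $|\mathbb A|,|\mathbb B|\ge2$, in which the law of $(X_t,Y_t)$ given the past is strictly positive and depends only on $X_{t-1}$. This describes a controlled Markov chain under a stationary randomized feedback policy. Here $X_t$ is the observed state, and $Y_t$ is the control applied between times $t-1$ and $t$. Given the state sequence, the $Y_t$ are independent with laws $W(\cdot|X_{t-1},X_t)$, for some channel $W$.

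Call the plant **generic** if $W$ is nondegenerate and no two of its $|\mathbb A|^2$ rows are permutations of each other. This holds for Lebesgue almost every choice of the transition probabilities.

**Theorem 3** *Two generic Markov plants $S,S'$ satisfy $d(S,S')=0$ if and only if there are bijections $u:\mathbb A\to\mathbb A'$ and $g:\mathbb B\to\mathbb B'$ such that $(X_0',Y_1',X_1')$ has the same law as either*
$$(u(X_0),g(Y_1),u(X_1))\quad\text{or}\quad(u(X_1),g(Y_1),u(X_0)).$$

**Proof:** Adjoining $X_0$ and $X_0'$ changes the cost of a coupling by $O(1)$. If the bijections exist, then relabeling the path, and reversing it in the second case, shows that $d_n=O(1)$.

Conversely, suppose $d(S,S')=0$. Both plants give regular families with $r=1$. We first check that there is no common information. Fix $K$, and let $V=(X_0,X_K,X_{2K},\dots,X_n)$. Given $V$, the intervening blocks are independent, with strictly positive laws $p$ from a finite list.

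The function $\Psi(\cdot\|p)$ is continuous. If it vanishes at $\mu$, then $\mu_X(x)/p_X(x)=\mu_Y(y)/p_Y(y)$ for all $x,y$, which forces $\mu=p$. By compactness, (14) holds with $\alpha_1=1$ and some $\alpha_2$ depending on $K$. Since $V$ is a function of $X$, conditioning on it does not increase either term of (6). Lemma 7 now gives
$$I(U;X,Y)\le H(V)+I(U;X,Y|V)\le O(n/K)+o(n)$$
whenever (6) holds, and $K$ is arbitrary.

By Theorem 2, we can fix a value of $\sigma$ such that the conditional law $\mu$ satisfies
$$D(\mu_X\|P_X)+D(\mu_{X'}\|P_{X'})+\mathrm E_\mu d_H(\Theta',\sigma\Theta)=o(n).\tag{15}$$
Write $e_i=(X_{i-1},X_i)$ and $e'_i=(X'_{i-1},X'_i)$. Consider the events that $W(\cdot|e_i)\circ g_i^{-1}$ is not a row of $W'$. By (15) and Lemma 1, at least one of them is empty when $n$ is large. So there are a bijection $g$ and a map $\psi=(\psi_1,\psi_2):\mathbb A^2\to\mathbb A'^2$ with
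$$W'(g(b)|\psi(e))=W(b|e)\quad\text{for all }b,e.\tag{16}$$
The map $\psi$ is injective by genericity. Interchanging the two plants shows that $|\mathbb A|=|\mathbb A'|$, so $\psi$ is a bijection. Genericity and (15) also give
$$\mathrm E_\mu\,\#\{i:e'_{\pi(i)}\ne\psi(e_i)\}=o(n).\tag{17}$$

Consecutive edges $e_j',e_{j+1}'$ share a state. By (17), the expected number of the events
$$\{\psi_2(e_{\pi^{-1}(j)})\ne\psi_1(e_{\pi^{-1}(j+1)})\},\qquad1\le j<n,$$
that occur is therefore $o(n)$. By Lemma 1, one of these events is empty. Thus $\psi_2(e_i)=\psi_1(e_l)$ identically, for some $i\ne l$.

Since $\psi_2$ is not constant, we must have $l=i\pm1$. If $l=i+1$, both sides are a function $u$ of the shared state, and $\psi(a,\tilde a)=(u(a),u(\tilde a))$. If $l=i-1$, the same reasoning gives $\psi(a,\tilde a)=(u(\tilde a),u(a))$. In either case $u$ is a bijection.

Finally, any fixed deviation of the empirical distribution of the $e_i$ from the law of $(X_0,X_1)$ has exponentially small probability under $P_X$. By (3) and (15), it has probability $o(1)$ under $\mu$. The same holds for the $e_i'$. So (17) shows that $\psi$ carries the law of $(X_0,X_1)$ to that of $(X_0',X_1')$. Together with (16), this proves the theorem. ∎

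# 5 Limits to Order Reduction

## 5.1 Statement of the Result and Construction of the Systems

**Theorem 4** *(i) There are absolute constants $\epsilon,c>0$ with the following property. For every sufficiently large $N$, there is a binary finite-state system $S$ of size at most $N$ such that $d(S,S')\ge\epsilon$ for every finite-state system $S'$ of size at most $cN$, over any alphabets.*

*(ii) For every $\delta\in(0,1)$ there is an $\epsilon_\delta>0$ with the following property. For every sufficiently large $s$, there is a binary finite-state system with at most $s$ states whose distance from every binary finite-state system with at most $s^{1-\delta}$ states is at least $\epsilon_\delta$.*

In this section logarithms are to the base two. Fix $R\in[1/2,1)$, and put $\eta=(1-R)/4$. Choose $\beta\in(0,1/2)$ and then $q\in(0,1/6)$ such that
$$h(\beta)\le\eta,\qquad3q\le\beta\eta/4,\qquad h(3q)<\eta^2/4.\tag{18}$$
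Let $k$ be a large even integer, and let $M=\lfloor2^{Rk}\rfloor$. A **code** is a list $C=(c_1,\dots,c_M)$ of words in $\{\pm1\}^k$. A **random code** has independent, uniformly distributed words.

The system $S_C$ consists of independent blocks of length $k$. In each block an index $J$ is chosen uniformly. The input $X$ is obtained from $c_J$ by flipping each sign independently with probability $q$. The output $Y$ is obtained from $X$ by flipping each sign independently with probability $(1-\rho)/2$, where $\rho=1/10$.

With a random phase, which does not affect distances, $S_C$ is a finite-state system. To see this, take as states the prefixes of codewords of length less than $k/2$ and, separately, the nonempty suffixes of length at most $k/2$. Starting from the empty prefix, generate $k/2-1$ symbols one at a time, with their conditional probabilities. In the next step choose the entire remainder of the codeword, emit one symbol, and move to the resulting suffix. Then emit the suffix one symbol at a time, and return to the empty prefix. Each move has four possible noisy labels. This representation has
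$$\text{at most }3\cdot2^{k/2}\text{ states, and size at most }4(M+3\cdot2^{k/2})\le16M.\tag{19}$$

Let $Y,\tilde Y$ be conditionally independent outputs for the same input block. Call $C$ **good** if, for all $y,\tilde y$,
$$\Pr\{Y=y\}\ge2^{-k-1},\qquad\Pr\{Y=y,\tilde Y=\tilde y\}\le2\cdot4^{-k}\prod_i(1+\rho^2y_i\tilde y_i).\tag{20}$$
For a random code, each of these probabilities is an average of $M$ i.i.d. nonnegative terms. The means are $2^{-k}$ and $4^{-k}\prod_i(1+\rho^2y_i\tilde y_i)$ respectively, and each term is at most $(11/9)^k$ times its mean. Since $11/9<\sqrt2$, the Chernoff and union bounds show that a random code is good with probability tending to one.

**Lemma 8** *Suppose that, for each $n$ in an unbounded set, $(X,Y)$ consists of $n/k$ blocks of $S_C$, where $C$ is good and $k\to\infty$ with $n$. Then this family is regular and has no common information.*

**Proof:** Regularity holds with $r=0$ and $\kappa=(1-q)/q$.

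Let $p$ be the law of one block, let $\mathbf u$ be uniform on $\{\pm1\}^k$, and put $a=1+\rho^2$. Write $Tf(x)=\mathrm E[f(Y)|X=x]$. Bonami's inequality [3] states that $\|Tf\|_{L^2(\mathbf u)}\le\|f\|_{L^a(\mathbf u)}$. So for $f\ge0$, (20) gives
$$\mathrm E_p[(Tf(X))^2]=\mathrm E[f(Y)f(\tilde Y)]\le2\|f\|_{L^a(\mathbf u)}^2.$$

Given any law $\mu$ of a block, take $f=(\mu_Y/\mathbf u)^{1/a}$, which has norm one. Apply (3) first conditionally on $X$, and then to the law of $X$. This gives
$$\begin{aligned}\frac2aD(\mu_Y\|\mathbf u)=2\mathrm E_\mu\log f(Y)&\le2D(\mu_{Y|X}\|p_{Y|X})+2\mathrm E_\mu\log Tf(X)\\&\le2D(\mu_{Y|X}\|p_{Y|X})+D(\mu_X\|p_X)+1\\&=D(\mu_{Y|X}\|p_{Y|X})+D(\mu\|p)+1.\end{aligned}$$
On the other hand, the first part of (20) gives
$$D(\mu\|p)\le D(\mu_Y\|\mathbf u)+1+D(\mu_{X|Y}\|p_{X|Y}).$$
Combining the two, we get $(1-a/2)D(\mu\|p)\le2+\Psi(\mu\|p)$. So (14) holds with absolute constants. By Lemma 7, condition (6) implies $I(U;X,Y)=O(n/k)+o(n)=o(n)$. ∎

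## 5.2 Nearby Systems Have Related Codes

Let $\Lambda$ be a concatenation of any number of codewords of $C$, with independent uniform indices. Consider all conditional laws $\nu$ of a vector
$$(\pm\Lambda_{i_1},\dots,\pm\Lambda_{i_k})$$
given the values of some other coordinates of $\Lambda$, where the signs are fixed and the indices are distinct. Such a law is determined by which indices share a block, by their positions and signs, and by the known symbols in the at most $k$ blocks involved. So there are at most $k^k(2k)^k3^{k^2}\le2^{4k^2}$ such laws, however long $\Lambda$ is.

For each such $\nu$, let $F(\nu)$ be the set of words within Hamming distance $\beta k$ of some word of $\nu$-probability at least $2^{-(R+\eta)k}$. By (18),
$$|F(\nu)|\le2^{(R+2\eta)k}.$$
We say that $C$ **covers** a code $C'$ if some union of at most $\lceil2^{\eta k}\rceil$ of these sets contains $c_j'$ for at least $\eta M/4$ indices $j$.

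**Lemma 9** *For large $k$, one random code covers another independent random code with probability at most $2^{-\eta^2kM/5}$.*

**Proof:** Fix $C$. Since $R+4\eta=1$, each admissible union occupies at most a fraction $2^{1-\eta k}$ of the cube. Summing over the unions and over the sets of indices, the probability is at most
$$2^{4k^2\lceil2^{\eta k}\rceil}\cdot2^M\cdot2^{-(\eta k-1)\eta M/4}.$$
The first factor is $2^{o(M)}$, because $\eta<R$. ∎

**Lemma 10** *There are $\epsilon_1>0$ and $k_0$, depending only on $R$, such that the following holds. If $k\ge k_0$, the codes $C,C'$ are good, and $d(S_C,S_{C'})<\epsilon_1$, then $C$ covers $C'$.*

**Proof:** Otherwise there is a sequence of pairs of good codes, with $k\to\infty$ and $d(S_C,S_{C'})\to0$, in which $C$ never covers $C'$. For each pair choose a multiple $n$ of $k$, so large that these integers increase and $d_n/n\to0$.

By Theorem 2 and Lemma 8, there is a random signed permutation $\sigma$ with $I(\sigma;X')=o(n)$ and $\mathrm E\,d_H(X',\sigma X)=o(n)$. Here we have used the fact that $d_H(\Theta',\sigma\Theta)=d_H(X',\sigma X)$ for this channel.

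Adjoin the two sequences of codeword indices by their conditional laws given $X$ and $X'$ respectively. Call the primed sequence $J'$, and let $\Lambda,\Lambda'$ be the two sequences of codewords. With $V=\sigma\Lambda$, we have for large $n$
$$I(\sigma;J')=o(n),\qquad\mathrm E\,d_H(\Lambda',V)\le3qn.\tag{21}$$

Let $V_l$ be the $l$-th block of $V$. Let $\nu_l$ be the law of $V_l$ given $V_{<l}$, computed as though $\sigma$ were a constant and $\Lambda$ had its unconditional law. This is one of the laws listed above. The product $\prod_l\nu_l(V_l)$ is the unconditional probability of the realized $\Lambda$, which is at least $2^{-Rn}$. Hence the fraction of blocks with $\nu_l(V_l)<2^{-(R+\eta)k}$ is at most $R/(R+\eta)\le1-\eta$.

Choose $l$ uniformly and independently, and set $J=J_l'$ and $F=F(\nu_l)$. Then $J$ is uniform. By (18), (21) and Markov's inequality,
$$\Pr\{c_J'\in F\}\ge\eta-3q/\beta\ge3\eta/4.\tag{22}$$

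Next we show that $F$ says little about $J$. Let $\mathcal E$ be the set of positions where $\Lambda'$ and $V$ differ, so that $H(\mathcal E)\le nh(3q)$. Each $\nu_l$ is a function of $(\sigma,\mathcal E,J'_{<l})$, and the $J_l'$ are independent. Therefore
$$\sum_lI(J_l';\nu_l)\le I(J';\sigma,\mathcal E)\le nh(3q)+o(n),$$
and so $I(J;F)\le k[h(3q)+o(1)]$.

The positive part of $\log[M\,P(J|F)]$ has mean at most $I(J;F)+1$. By Markov's inequality and (18), it exceeds $\eta k$ with probability at most $\eta/4$ when $n$ is large. Together with (22), this shows that the event
$$B=\{c_J'\in F\text{ and }P(J|F)\le2^{\eta k}/M\}$$
has probability at least $\eta/2$.

Now choose sets greedily. Suppose the set $\mathcal I$ of indices covered so far has fewer than $\eta M/4$ elements. Then $\Pr\{B,\ J\notin\mathcal I\}>\eta/4$, and the same inequality holds conditionally on some value of $F$. That value contains $c_j'$ for at least $(\eta M/4)2^{-\eta k}$ new indices $j$. After at most $\lceil2^{\eta k}\rceil$ choices, at least $\eta M/4$ indices are covered. So $C$ covers $C'$, which is a contradiction. ∎

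## 5.3 Counting the Reduced-Order Models

**Lemma 11** *For large $N$, the finite-state systems of size at most $N$ can be divided into at most $N^{11N}$ classes, each of diameter $O(\log N/N)$.*

**Proof:** Since relabeling does not affect $d$, we may name the states and the letters by elements of $\{1,\dots,N\}$. Divide $[0,1]$ into $N^3$ equal intervals. Put two systems in the same class if they have the same labeled graph, and if their corresponding transition probabilities and stationary probabilities lie in the same intervals. There are at most $N\cdot N^{7N}\cdot N^{3N}$ classes.

Two walks in the same class can be coupled to agree for $N$ steps, except with probability $(N+1)N^{-2}\le2/N$. Coupling the blocks independently and using (1) gives $d(S^{[N]},S'^{[N]})=O(\log N/N)$. Now apply Theorem 1(ii). ∎

**Proof (of Theorem 4):** Let $\gamma=\eta^2/200$, and apply Lemma 11 to the systems of size at most $\gamma M$. There are at most $2^{11\gamma kM}$ classes. For large $k$, each has diameter less than $\epsilon_1/3$.

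Fix a class. Let $p$ be the probability that a random code $C$ is good and that $S_C$ is at distance less than $\epsilon_1/3$ from some member of the class. If two independent codes both have this property, then one covers the other, by Lemma 10. So Lemma 9 gives $p^2\le2^{-\eta^2kM/5}$. Summing over the classes gives a total probability of at most
$$2^{11\gamma kM-\eta^2kM/10},$$
which tends to zero. Hence, with probability tending to one, $S_C$ is at distance at least $\epsilon_1/3$ from every finite-state system of size at most $\gamma M$.

For (i), take $R=1/2$, and let $k$ be the largest even integer with $16M\le N$. Then $M>N/32$, and by (19) we can take $c=\gamma/32$.

For (ii), take $R>\max\{1/2,1-\delta\}$, and let $k$ be the largest even integer with $3\cdot2^{k/2}\le s$. Then $M\ge\lfloor(s/6)^{2R}\rfloor$. A binary system with at most $s^{1-\delta}$ states has a representation of size at most $4s^{2-2\delta}$, which is less than $\gamma M$ for large $s$. ∎

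# 6 Conclusions

We have studied order reduction for input-output systems with memory, in the rate version of the metric of [19]. Every stationary ergodic system has finite-state approximations of arbitrary accuracy. However, at a sufficiently small fixed tolerance, some binary finite-state systems cannot be reduced in size by more than a constant factor, even with arbitrary separate re-encodings of the input and the output. The reason is that a noisy, nondegenerate channel with a finite-energy input leaves almost no freedom to re-encode the output beyond permuting and relabeling its symbols. For generic Markov plants, the metric even determines the whole plant, up to relabeling and the direction of time.

Several questions remain. The tolerance in Theorem 4 comes from a compactness argument and the examples are random, so explicit constants and constructions would be of interest. Theorem 2 requires the symbols of one signal to be conditionally independent given the other, and it therefore does not cover all finite-state systems. Finally, Theorem 4 concerns the worst case. It would be useful to find computable quantities, analogous to Hankel singular values, that tell when a particular system does admit a much smaller model.
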